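# Which Electoral Control Scorecards Are Possible? A Complete Set of Universal Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of controlling a voting rule is usually reported as a scorecard that marks each of the 44 standard control types as in P or NP-complete. Recent work determines which types are equal as sets, so that no cell need be filled in twice. However, unequal types can still constrain each other's complexity. We find all such constraints for polynomial-time voting rules in the standard model, in which a rule may use candidate names and may elect nobody.

We give six families of reductions that hold under every such rule. We then prove that every scorecard consistent with these reductions and the known collapses is realized by some rule. Hence, if P ≠ NP, exactly 29,029,324,800 of the $2^{44}$ scorecards occur, and the seven known collapsing pairs are the only pairs of types whose complexities always agree. The realizing rules are artificial: they are anonymous, but they use candidate names and sometimes have no winner.

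## 1 Introduction

Bartholdi, Tovey, and Trick [1] asked how hard it is for an election's chair to make a favorite win by adding, deleting, or partitioning candidates or voters. Hemaspaandra, Hemaspaandra, and Rothe [9] added the goal of keeping a candidate from winning. Counting tie-handling rules and winner models, there are now 44 standard control types. Much of the literature fixes a voting rule and determines the complexity of these types one at a time (see [7]).

Some of that work turned out to be redundant. Hemaspaandra, Hemaspaandra, and Menton [8] found seven pairs of types that *collapse*, that is, are the same set, under every rule. Carleton et al. [2] proved that no other pair does so, and they later studied the search versions of collapsing types [3]. Chavrimootoo et al. [4] gave universal separations and axiomatic conditions for separations, and applied them to seven concrete systems.

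All these papers compare types as sets. Their motivating concern is broader: when does one complexity result make another unnecessary? A separation does not settle this, since different sets may reduce to each other. Moreover, 624 of the 946 pairs of types have different input formats and are never compared as sets.

This paper answers the broader question in the model of [2,4,8]. Theorem 1 gives six families of reductions that hold under every polynomial-time rule. Three are elementary or adapt known observations, and three are, to our knowledge, new. For example, destructive control by partition of candidates with ties eliminated always reduces to the unique-winner version with ties promoted, although the two types separate in general.

Our main result, Theorem 2, is that this list is complete. Every scorecard that obeys it and the seven collapses belongs to some polynomial-time rule. Assuming P ≠ NP, this characterizes the possible scorecards (Theorem 3) and all implications among the 44 cells (Corollary 1). It also shows that exactly 27 algorithms are needed in general to prove all 44 types easy, and exactly 31 hardness proofs to prove them all hard under Turing reductions (Corollary 2).

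The closest earlier construction is the hybrid system of Hemaspaandra, Hemaspaandra, and Rothe [10]. It resists every type they consider, and so realizes the all-hard scorecard on those types. We borrow their idea of switching between systems by candidate name. From [8] we borrow the idea of encoding puzzles in names and votes, with special candidates carrying information between rounds. The new difficulty is that hardness must not spread: every type marked easy must stay easy on all instances, including fragments and mixtures of the hard ones.

## 2 Preliminaries

### 2.1 Elections and Electoral Control

An election $(C,V)$ consists of a finite set $C$ of named candidates and a multiset $V$ of linear orders over $C$, listed one by one. A voting rule $\mathcal E$ maps each election to a possibly empty set of winners. Rules are thus anonymous, but need not be neutral. A *polynomial-time rule* is one whose winner set is computable in polynomial time. For $S\subseteq C$, we write $\mathcal E(S)$ for the winners when $V$ is restricted to $S$.

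Each control instance names a *focus* candidate $p$. There are eleven *methods* of control.

- **UAC and AC.** Add any number of spoiler candidates (UAC), or at most $k$ of them (AC), to the registered candidates. The focus is registered.
- **DC.** Delete at most $k$ candidates other than the focus.
- **AV and DV.** Add at most $k$ unregistered votes, or delete at most $k$ votes.
- **PV.** Partition $V$ into $(V_1,V_2)$. The candidates promoted from $(C,V_1)$ and $(C,V_2)$ meet in a final.
- **RPC.** Partition $C$ into $(C_1,C_2)$. The candidates promoted from the two parts meet in a final.
- **PC.** Partition $C$ into $(C_1,C_2)$. The candidates promoted from $C_1$ meet all of $C_2$ in a final.

Parts may be empty, and finals use all of $V$. Each partition method has two versions. Under TP, all first-round winners are promoted. Under TE, only a unique winner is.

An *action* is a concrete choice by the chair, and its *outcome* is the winner set of the last election held. There are four *goals*:

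- $cu$: the outcome is $\{p\}$;
- $cn$: the outcome contains $p$;
- $du$: the outcome is not $\{p\}$;
- $dn$: the outcome omits $p$.

For a method $X$ and a goal $\gamma$, the control type $X^\gamma$ asks whether some action meets the goal. In the notation of [2,4], these four types are CC-$X$-UW, CC-$X$-NUW, DC-$X$-UW, and DC-$X$-NUW. Under a polynomial-time rule, all 44 types are in NP.

### 2.2 Framework for Scorecards and Reductions

Let $\mathsf L$ be the set of instances $(C,V,p)$ such that $p\notin\mathcal E(S)$ for some $S$ with $p\in S\subseteq C$. Define $\mathsf N$ in the same way with the condition $\mathcal E(S)\ne\{p\}$. The universal collapses and containments of [2,8] state that

$$\text{PC-TP}^{dn}=\text{RPC-TP}^{dn}=\mathsf L,$$
$$\text{PC-TE}^{dn}=\text{PC-TE}^{du}=\text{RPC-TE}^{dn}=\text{RPC-TE}^{du}=\mathsf N,$$
$$\mathsf L\subseteq X^{du}\subseteq\mathsf N\quad\text{for }X\in\{\text{PC-TP},\text{RPC-TP}\}.\tag{1}$$

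Indeed, taking $C_1=S$ eliminates $p$. Conversely, a candidate who wins every subelection containing it wins every TP final, and one who always wins uniquely is the unique winner of every final.

The 44 types thus form 40 *problems*: 24 candidate problems and 16 voter problems. A polynomial-time rule *realizes* a set $H$ of problems if the problems in $H$ are NP-complete and all the others are in P.

**Definition 1.** Consider the following relations among problems.

- **(R1)** $\mathrm{UAC}^\gamma\preceq\mathrm{AC}^\gamma$ for each goal $\gamma$.
- **(R2)** $\mathsf L\preceq X^{dn}$ and $\mathsf N\preceq X^{du}$ for $X\in\{\mathrm{UAC},\mathrm{DC}\}$.
- **(R3)** $\mathsf N\preceq\text{PC-TP}^{du}$.
- **(R4)** $X^{du}\preceq X^{dn}\oplus X^{cn}$ for each $X$ among UAC, AC, AV, DV, PV-TE, PV-TP, PC-TP, and RPC-TP.
- **(R5)** $\mathsf N\preceq\mathcal Y\oplus\mathcal Z$ for $\mathcal Y\in\{\mathsf L,\text{RPC-TP}^{du}\}$ and $\mathcal Z\in\{\mathrm{UAC}^{cn},\text{PC-TE}^{cn},\text{PC-TP}^{cn}\}$.
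- **(R6)** $\text{PV-TE}^{du}\preceq\text{PV-TE}^{dn}\oplus\mathcal Z$ for $\mathcal Z\in\{\mathrm{AV}^{cu},\mathrm{DV}^{cu}\}$.

A set $H$ of problems is *admissible* if, whenever it contains the left side of one of these relations, it also contains at least one problem from the right side.

## 3 Universal Reductions

Relations (R1) and (R2) are immediate, and Faliszewski et al. [6] use a case of (R2) for Copeland. Relation (R4) adapts the familiar device of trying each rival in turn (see [5,9]). Relations (R3) and (R5) rest on the next lemma. It says that a tie hidden anywhere can be turned into a tied final after removing at most one candidate.

**Lemma 1.** *Suppose that $p\in\mathcal E(S)$ whenever $p\in S\subseteq C$, and that $p$ is a tied winner of at least one such $S$. Then either $C$, or $C-\{t\}$ for some $t\neq p$, has a partition under which $p$ is a tied winner of the final, in both PC-TE and PC-TP.*

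*Proof.* Let $S$ be an inclusion-maximal set in which $p$ is a tied winner. If $S=C$, use the partition $(\emptyset,C)$. Otherwise choose $t\in C-S$ and put $B=(C-S-\{t\})\cup\{p\}$.

If $\mathcal E(B)=\{p\}$, the partition $(B,\,S-\{p\})$ of $C-\{t\}$ has final $S$. If not, $p$ is a tied winner of $B$. By maximality $\mathcal E(S\cup\{t\})=\{p\}$, so the partition $(S\cup\{t\},\,B-\{p\})$ of $C$ has final $B$. ∎

**Theorem 1.** *Under every polynomial-time rule, the left side of each relation in Definition 1 can be decided in polynomial time with oracles for its right side. In particular, the set of problems that are not in P is admissible.*

*Proof.* **(R1).** Let $k$ be the number of spoilers.

**(R2).** For UAC, register only $p$ and make every other candidate a spoiler. For DC, take $k=|C|-1$.

**(R3).** Accept if $\text{PC-TP}^{du}$ holds for $p$ on $C$ or on some $C-\{t\}$ with $t\ne p$. By (1), every accepted instance is in $\mathsf N$. Instances in $\mathsf L$ are accepted by (1), and instances in $\mathsf N-\mathsf L$ are accepted by Lemma 1.

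**(R4).** An outcome differs from $\{p\}$ exactly when it omits $p$ or contains some $q\neq p$. So ask $X^{dn}$ about $p$, and ask $X^{cn}$ about each $q\ne p$. If $q$ is a spoiler, register it first. For AC this lowers $k$ by one, and spoilers are skipped if $k=0$.

**(R5).** If the instance is in $\mathcal Y$, accept, since $\mathcal Y\subseteq\mathsf N$. Otherwise it is not in $\mathsf L$, so $p$ wins every subelection containing it.

For $\mathcal Z=\mathrm{UAC}^{cn}$, accept if some $q\neq p$ can be made a winner with $\{p,q\}$ registered and the remaining candidates as spoilers.

For the other two choices of $\mathcal Z$, accept if some $q\neq p$ can be made a winner on $C$ or on some $C-\{t\}$ with $t\ne p$. By Lemma 1, this happens for instances in $\mathsf N$. For instances outside $\mathsf N$, candidate $p$ is the unique winner of all these finals.

**(R6).** If the instance is in $\text{PV-TE}^{dn}$, accept. Otherwise $p$ reaches and wins every final. We claim that the instance is then in $\text{PV-TE}^{du}$ exactly when some $q\neq p$ satisfies

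$$\mathcal E(\{p,q\},V)=\{p,q\}\quad\text{and}\quad\mathcal E(C,V')=\{q\}\text{ for some }V'\subseteq V.$$

The condition is necessary because a TE final has at most two candidates. It is sufficient because the partition $(V',V-V')$ promotes $q$ and must also promote $p$.

The first part of the condition is checked by evaluating the rule. The second is a $\mathrm{DV}^{cu}$ query with $k=|V|$. It is also an $\mathrm{AV}^{cu}$ query with all votes unregistered and $k=|V|$. ∎

The method DC is absent from (R4) because a chair working for $q$ may delete $p$. The next section shows that this omission, like every other, is unavoidable unless P = NP.

## 4 Realizing Every Admissible Scorecard

**Theorem 2.** *Every admissible set of problems is realized by a polynomial-time voting rule, which may use candidate names and may elect nobody.*

We build the rule from gadgets, each of which makes a small set of problems hard. We first define gadgets and show that they combine without interference.

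For $n\geq3$, a *matching* is a collection of $n$ triples from $\{1,\dots,n\}^3$ that uses each value exactly once in each coordinate. Replacing one triple of a matching by anything else never gives a matching.

It is NP-complete to decide whether a nonempty set of at most $2n$ triples contains a matching. This is three-dimensional matching [11], where the bound $2n$ is reached by repeatedly adding the triple $(n+1,n+1,n+1)$ and increasing $n$.

Each gadget has a fixed finite set of special candidates, called *letters*, and is run with a parameter $n\geq3$. Only letters ever win.

**Definition 2.** A *candidate gadget* has a set $K$ of letters containing a distinguished letter $\ell$, and a set $M\subseteq K-\{\ell\}$. For each set $T$ of letters it also has three winner sets $g_<(T),g_=(T),g_>(T)\subseteq T-\{\ell\}$.

Candidates other than letters are *tokens*, and some tokens are named by triples. An election is *matched* if its letter set is $K$ and its tokens form a matching. A matched election has winner set $M$. Any other election with letter set $T$ has winner set $g_<(T)$, $g_=(T)$, or $g_>(T)$, according as it has fewer than, exactly, or more than $n$ tokens.

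**Definition 3.** A *voter gadget* uses a candidate set $D$, its *block*, consisting of its letters and three groups of $n$ numbered candidates. A vote over $D$ encodes the triple formed by its top-ranked members of the three groups. Here the *tokens* are the votes, which we identify with their triples.

An election $(D,V)$ is *matched* if $V$ is a matching, and its winners are then a fixed set $M$ of letters. Otherwise its winners are a set $h(|V|)$ of letters, computable in polynomial time from $|V|$ and $n$. For a set $F$ of letters, the winners of $(F,V)$ are a fixed set $f(F)\subseteq F$ if $|V|=3n$, and there are none otherwise.

For a candidate gadget we consider the 24 candidate problems. We view $\mathsf L$ and $\mathsf N$ as the special cases of UAC, or equivalently of DC, given in the proof of (R2). For a voter gadget we consider the 16 voter problems on its block. We disregard PV instances with $|V|\neq3n$, since all their outcomes are empty.

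An action is *matched* if one of its elections is matched, and *plain* otherwise. At most one election of an action is matched. For candidates this is because $\ell$ is never promoted, and for voters it is because $3n\ne2n$.

The *shape* of an action records which letters, and how many tokens, it adds, deletes, or puts in the first part. An instance has polynomially many shapes. Plain actions of the same shape have the same outcome.

A matched action is *flexible* if another action on the same instance has the same shape. Its matched election then contains a token that the chair controls and omits a different token that the chair controls. This gives three plain actions.

- The **swap** exchanges the two tokens. It keeps the shape.
- The **shrink** removes the first token from the matched election. It is available for all methods except possibly DC and DV.
- The **growth** inserts the second token. It is available for all methods except possibly AC and AV.

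In a partition, these operations move tokens between the two parts.

A *test instance* of a candidate gadget has all the letters and $2n$ tokens. For UAC and AC, the letters are registered and the tokens are spoilers. For AC and DC, the budget is $n$. A test instance of a voter gadget has $3n$ votes. For AV they are all unregistered and the budget is $n$, and for DV the budget is $2n$.

**Definition 4.** A problem is *safe* in a gadget if, on every instance on which a flexible matched action succeeds, some plain action succeeds.

A problem is *exposed* if, with some fixed letter as the focus, every test instance has two properties: no plain action succeeds, and some matched action succeeds if the tokens contain a matching.

A gadget has *support* $S$ if the problems in $S$ are exposed and all other problems considered for the gadget are safe.

**Lemma 2.** *For any finite family of gadgets that have supports, some polynomial-time rule realizes the union of those supports.*

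*Proof.* Number the candidate gadgets $0,\dots,r-1$. If there are none, use one that never elects anybody. Give each voter gadget a separate block for each $n\ge3$, with names that reveal the gadget, the parameter, and the candidate's role. Choose the blocks disjoint from each other, from the triples, and from the candidate gadgets' letters. Leave infinitely many other names for padding.

Define $\mathcal E(C,V)$ as follows.

- If $C$ contains a candidate outside all blocks, discard the block candidates and write $|V|=rn+i$ with $0\le i<r$. Apply candidate gadget $i$ with parameter $n$, or elect nobody if $n<3$.
- If $C$ is a block or a set of letters of one block, apply the corresponding voter gadget.
- Otherwise elect nobody.

This is a polynomial-time rule.

**Hardness.** Suppose a problem is exposed in some gadget. Given at most $2n$ triples, form a test instance. For a candidate gadget $i$, pad to $2n$ tokens with names that are not triples, and supply $rn+i$ arbitrary votes. For a voter gadget, pad to $3n$ votes by repeating a triple. By Definition 4, this is a yes-instance exactly when the triples contain a matching.

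**Easiness.** Suppose a problem lies in no support. We first deal with instances that do not belong to a single gadget.

If it is a voter problem and $C$ is not a block, then $\mathcal E(C,V')$ depends only on $|V'|$. It suffices to try one action of each size.

If it is a candidate problem whose focus lies in a block $D$, the focus can win only on $D$ or on a set of letters of $D$. There are boundedly many such sets. An adding or deleting action is determined by the resulting set. An RPC action that makes the focus win has one of these sets as a part. In a PC action that makes the focus win, $C_2$ is one of these sets with some letters removed. So we list and try boundedly many actions. Every unlisted action makes the focus lose, and we try one of those too, if there is one.

If it is a candidate problem whose focus lies outside the blocks, remove all block candidates from the instance. This preserves the answer. Block candidates do not affect any election that contains another candidate, and an election containing only block candidates promotes only block candidates.

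Apart from instances in which every outcome is empty, we are left with an instance of a single gadget. For each shape, try one action and all actions obtained from it by exchanging two tokens. Accept if any of them succeeds.

By safety, a yes-instance has a successful action that is either plain or the only action of its shape. In the second case we try it. In the first case we try a plain action of the same shape, namely the chosen action or its swap, and this has the same outcome. ∎

To list the gadgets, call the following five sets of goals *patterns*:

$$\{cu\},\quad\{cn\},\quad\{dn\},\quad\{du,dn\},\quad\{du,cn\}.$$

For a pattern $\pi$, write $X^\pi=\{X^\gamma:\gamma\in\pi\}$. Also put

$$\Lambda=\{\mathsf L,\mathrm{UAC}^{dn},\mathrm{AC}^{dn},\mathrm{DC}^{dn}\},\qquad
\Gamma=\{\mathsf N,\mathrm{UAC}^{du},\mathrm{AC}^{du},\mathrm{DC}^{du},\text{PC-TP}^{du}\}.$$

**Lemma 3.** *Each of the 49 sets in Table 1 is the support of a gadget.*

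The appendices give the gadgets and prove the lemma.

**Table 1.** The supports.

| Row | Support | Number | Appendix |
|---|---|---|---|
| 1 | $X^\pi$, for $X$ among AC, AV, DV, PV-TP and any pattern $\pi$ | 20 | A.1, B.1, B.2 |
| 2 | $\mathrm{UAC}^\pi\cup\mathrm{AC}^\pi$, for any pattern $\pi$ | 5 | A.1 |
| 3 | $\{\mathrm{DC}^\gamma\}$, for any goal $\gamma$ | 4 | A.1 |
| 4 | $\text{PV-TE}^\pi$, for any pattern $\pi\neq\{du,cn\}$ | 4 | B.2 |
| 5 | $\{\text{PV-TE}^{du},\text{PV-TE}^{cn},\mathrm{AV}^{cu},\mathrm{DV}^{cu}\}$ | 1 | B.2 |
| 6 | $\{X^{cu}\}$ and $\{X^{cn}\}$, for $X$ among PC-TE, PC-TP, RPC-TE, RPC-TP | 8 | A.3 |
| 7 | $\{X^{du},X^{cn}\}$, for $X$ among PC-TP, RPC-TP | 2 | A.3 |
| 8 | $\Lambda$; $\Lambda\cup\{\text{PC-TP}^{du}\}$; $\Lambda\cup\{\text{RPC-TP}^{du}\}$ | 3 | A.2 |
| 9 | $\Gamma\cup\Lambda\cup\{\text{RPC-TP}^{du}\}$ | 1 | A.2 |
| 10 | $\Gamma\cup\{\mathrm{UAC}^{cn},\mathrm{AC}^{cn},\text{PC-TE}^{cn},\text{PC-TP}^{cn}\}$ | 1 | A.2 |

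*Proof of Theorem 2.* Let $H$ be admissible. By Lemmas 2 and 3, it suffices to show that each $\mathcal T\in H$ lies in a support contained in $H$. This is clear if $\{\mathcal T\}$ is itself a support. The remaining cases are these.

- If $\mathcal T$ is a UAC problem, (R1) and (R4) give a support from row 2.
- If $\mathcal T=X^{du}$ with $X$ among AC, AV, DV, and PV-TP, then (R4) gives a support from row 1.
- If $\mathcal T=\text{PV-TE}^{du}$, use row 4 when $\text{PV-TE}^{dn}\in H$. Otherwise (R4) and (R6) give row 5.
- If $\mathcal T=\mathsf L$, then $\Lambda\subseteq H$ by (R2) and (R1).
- If $\mathcal T$ is $\text{PC-TP}^{du}$ or $\text{RPC-TP}^{du}$, use row 8 when $\mathsf L\in H$. Otherwise (R4) gives row 7.
- If $\mathcal T=\mathsf N$, then $\Gamma\subseteq H$ by (R1)–(R3). Use row 9 when $H$ contains both $\mathsf L$ and $\text{RPC-TP}^{du}$. Otherwise (R5) and (R1) give row 10. ∎

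Together, Theorems 1 and 2 give the classification.

**Theorem 3.** *Assume P ≠ NP. A set of problems is realized by a polynomial-time rule, in the model of Section 2.1, if and only if it is admissible. There are exactly 29,029,324,800 such sets.*

*Proof.* Only the count remains. No relation links a voter problem to a candidate problem, so we count the two sides separately.

**Voter problems.** For each of the four methods, (R4) allows seven subsets of $\{cn,du,dn\}$. The two PV problems with goal $cu$ are unconstrained. So are $\mathrm{AV}^{cu}$ and $\mathrm{DV}^{cu}$, except that (R6) forces both when the subset for PV-TE is $\{du,cn\}$. This gives $7^3\cdot4\cdot(6\cdot4+1)=34{,}300$ choices.

**Candidate problems.** Seven problems occur in no relation: $\mathrm{DC}^{cu}$, $\mathrm{DC}^{cn}$, $\text{RPC-TE}^{cn}$, and the four candidate-partition problems with goal $cu$. The pair $\mathrm{UAC}^{cu},\mathrm{AC}^{cu}$ allows three choices.

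Apart from $\mathsf L$ and $\mathsf N$, five groups remain. In the order of the factors below, they are the other six UAC and AC problems, the two destructive DC problems, $\text{PC-TE}^{cn}$, the pair $\text{PC-TP}^{\{du,cn\}}$, and the pair $\text{RPC-TP}^{\{du,cn\}}$.

- If $H$ contains neither $\mathsf L$ nor $\mathsf N$, there are $22\cdot4\cdot2\cdot3\cdot3=1584$ choices. For the first group, (R1) allows 27 choices and (R4) excludes five.
- If it contains only $\mathsf L$, there are $9\cdot2\cdot2\cdot4\cdot4=576$.
- If it contains only $\mathsf N$, there are $3\cdot2\cdot1\cdot1\cdot3=18$.
- If it contains both, there are $3\cdot1\cdot2\cdot2\cdot2=24$ with $\text{RPC-TP}^{du}\in H$, and 2 without.

These sum to 2204. The total is $34{,}300\cdot2^7\cdot3\cdot2204=29{,}029{,}324{,}800$. ∎

We can now say exactly when one complexity result makes another unnecessary.

**Corollary 1.** *Assume P ≠ NP, and let $S$ be a set of problems. A problem $\mathcal T$ is in P under every polynomial-time rule that puts all of $S$ in P if and only if $\mathcal T$ can be derived from $S$ by applying (R1)–(R6) from right to left. In particular, among all 946 pairs of standard types, only the seven universally collapsing pairs have the same complexity under every polynomial-time rule.*

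*Proof.* Derivations are sound by Theorem 1. The problems that cannot be derived from $S$ form an admissible set, which Theorem 2 realizes. Starting from a single problem, only (R1)–(R3) ever apply, and these relations have no cycle. ∎

**Corollary 2.** *Consider polynomial-time rules.*

1. *If the 27 problems that form singleton supports in Table 1 are in P, then all 44 types are in P.*
2. *If the 31 problems that are not on a right side of (R1)–(R3) are NP-hard, then all 44 types are NP-hard under Turing reductions.*

*If P ≠ NP, no problem on either list can be omitted, even when the conclusion is known for all 39 other problems.*

*Proof.* The problems outside P form an admissible set, and hence a union of supports. Every support contains one of the 27 problems, which proves the first claim. By Theorem 2, each of the 27 can be the only hard problem.

The nine right sides of (R1)–(R3) inherit hardness from $\mathrm{UAC}^{cu}$, $\mathrm{UAC}^{cn}$, $\mathsf L$, and $\mathsf N$. This proves the second claim. Removing any one of the other 31 problems from the set of all problems leaves an admissible set, so each of them can be the only easy problem. ∎

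## 5 Conclusions and Future Work

Assuming P ≠ NP, we have determined which scorecards polynomial-time voting rules can have in the standard model. The seven known collapses and the relations (R1)–(R6) are the only constraints. Any further shortcut between cells must use a property of the particular rule.

Theorem 1 applies to natural rules as well, but our completeness proof uses candidate names and empty winner sets. Narrower classes of rules can satisfy more reductions. For instance, if a rule always elects somebody, then $\mathrm{AV}^{du}$ reduces to $\mathrm{AV}^{cn}$ alone. We leave open the classification for such rules, and whether neutrality by itself excludes any admissible scorecard. Answers would carry the axiomatic approach of [4] from equality of control types over to their complexity.

## References

1. Bartholdi, J., Tovey, C., Trick, M.: How hard is it to control an election? Mathematical and Computer Modelling 16(8/9), 27–40 (1992)
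2. Carleton, B., Chavrimootoo, M., Hemaspaandra, L., Narváez, D., Taliancich, C., Welles, H.: Separating and collapsing electoral control types. arXiv:2207.00710 (2022, revised 2024)
3. Carleton, B., Chavrimootoo, M., Hemaspaandra, L., Narváez, D., Taliancich, C., Welles, H.: Search versus search for collapsing electoral control types. arXiv:2207.03049 (2022)
4. Chavrimootoo, M., Clingerman, I., Ferland, E., Gibson, E., Hemaspaandra, L., Luu, Q., Narváez, D., Wang, Y.: Axiomatic tools for separating electoral control types, with applications to concrete systems. arXiv:2606.12039 (2026)
5. Conitzer, V., Sandholm, T., Lang, J.: When are elections with few candidates hard to manipulate? Journal of the ACM 54(3) (2007)
6. Faliszewski, P., Hemaspaandra, E., Hemaspaandra, L., Rothe, J.: Llull and Copeland voting computationally resist bribery and constructive control. Journal of Artificial Intelligence Research 35, 275–341 (2009)
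7. Faliszewski, P., Rothe, J.: Control and bribery in voting. In: Handbook of Computational Social Choice. Cambridge University Press (2016)
8. Hemaspaandra, E., Hemaspaandra, L., Menton, C.: Search versus decision for election manipulation problems. ACM Transactions on Computation Theory 12(1) (2020)
9. Hemaspaandra, E., Hemaspaandra, L., Rothe, J.: Anyone but him: The complexity of precluding an alternative. Artificial Intelligence 171(5–6), 255–285 (2007)
10. Hemaspaandra, E., Hemaspaandra, L., Rothe, J.: Hybrid elections broaden complexity-theoretic resistance to control. Mathematical Logic Quarterly 55(4), 397–424 (2009)
11. Karp, R.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, 85–103 (1972)

## A Deferred Gadgets for Candidate Control

From now on $p,q,a,b,c,\ell$ are letters, and the focus need not be $p$. We write sets of letters as strings, so $pq$ means $\{p,q\}$. A value $g(T)$ without a subscript applies to every number of tokens unless we say otherwise.

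In safety arguments, matched actions are understood to be flexible. We may ignore a focus that never wins, since the swap then succeeds whenever the matched action does.

The *one-round* candidate problems are those for UAC, AC, and DC, together with $\mathsf L$ and $\mathsf N$. As special cases, $\mathsf L$ is safe if $\mathrm{UAC}^{dn}$ or $\mathrm{DC}^{dn}$ is, and $\mathsf N$ is safe if $\mathrm{UAC}^{du}$ or $\mathrm{DC}^{du}$ is. The ten *two-round* problems are the eight constructive candidate-partition problems, $\text{PC-TP}^{du}$, and $\text{RPC-TP}^{du}$.

Table 2 assigns three outcomes to each pattern.

**Table 2.** Outcomes for the patterns.

| $\pi$ | $W$ | $O_1$ | $O_2$ |
|---|---|---|---|
| $\{cu\}$ | $p$ | $\emptyset$ | $pq$ |
| $\{cn\}$ | $pq$ | $\emptyset$ | $\emptyset$ |
| $\{dn\}$ | $\emptyset$ | $pq$ | $pq$ |
| $\{du,dn\}$ | $\emptyset$ | $p$ | $p$ |
| $\{du,cn\}$ | $pq$ | $p$ | $p$ |

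By inspection, a goal belongs to $\pi$ exactly when, for some focus, $W$ meets it and neither $O_1$ nor $O_2$ does. This gives the following.

**Observation 1.** *Suppose that the matched actions of a method have outcome $W$. If plain actions with outcomes $O_1$ and $O_2$ exist whenever a flexible matched action does, the goals outside $\pi$ are safe. If every plain action on a test instance has outcome $O_1$ or $O_2$, the goals in $\pi$ are exposed.*

### A.1 Adding and Deleting Candidates

In this subsection $K$ contains all the letters and $M=W$. Unspecified winner sets are empty.

**Support $\mathrm{AC}^\pi$.** Let $K=pq\ell$, with $g_<(K)=O_1$, $g_=(K)=O_2$, and $g_>(K)=W$.

For AC, the shrink and the swap give $O_1$ and $O_2$. A test instance allows at most $n$ tokens to be added, so both parts of Observation 1 apply.

For every other method, the growth preserves the outcome. The formerly matched election still elects $W$, and any other election lacks $\ell$ and elects nobody.

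**Support $\mathrm{UAC}^\pi\cup\mathrm{AC}^\pi$.** Let $K=pqa\ell$, with $g_<(K)=g_>(K)=O_1$, $g_=(K)=O_2$, and $g(pq\ell)=W$.

For UAC and AC, the shrink and the swap give $O_1$ and $O_2$. A test instance registers all the letters, so both parts of Observation 1 apply.

A flexible DC action deletes a token, so the budget is positive. Deleting only $a$, which never wins, is then a plain action with outcome $W$. In a partition, moving $a$ to the other part gives a plain action with the same outcome, since elections without $\ell$ elect nobody.

**Support $\{\mathrm{DC}^\gamma\}$.** Use $\pi=\{\gamma\}$ if $\gamma\ne du$, and $\pi=\{du,cn\}$ if $\gamma=du$. Let $K=pq\ell$, with $g_<(K)=W$, $g_=(K)=O_2$, and $g_>(K)=O_1$. For $T\neq K$, define $g(T)$ as follows.

- If $\gamma$ is $cu$ or $cn$, then $g(T)=\emptyset$.
- If $\gamma=dn$, then $g(T)=T-\ell$.
- If $\gamma=du$, then $g(T)=p$ when $p\in T$, and $g(T)=T-\ell$ otherwise.

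For every method other than DC, the shrink preserves the outcome, because elections without $\ell$ ignore their tokens.

For DC, the growth and the swap give $O_1$ and $O_2$, so the goals outside $\pi$ are safe. When $\gamma=du$, the goal $cn$ is safe too. The swap elects $p$, and if the focus is $q$, deleting only $p$ elects $q$.

On a test instance with focus $p$, at least $n$ tokens remain after any action. So each plain outcome is $O_1$, $O_2$, or $g(T)$ with $p\in T\neq K$. None of these meets $\gamma$, whereas $W$ does. Thus $\mathrm{DC}^\gamma$ is exposed.

### A.2 Supports Containing $\mathsf L$ or $\mathsf N$

In these five gadgets, unmatched elections ignore their tokens, and $p$ wins every unmatched election containing it. For one-round problems the swap replaces the outcome $M$ by $g(K)$. So only goals that $M$ meets and $g(K)$ does not can fail to be safe.

In the first three gadgets, $K$ contains all the letters and $M=\emptyset$. Every matched action then has an empty outcome. Hence all constructive problems are safe, and the problems in $\Lambda$ are exposed with focus $p$. It remains to consider the goal $du$.

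**Support $\Lambda$.** Let $K=pq\ell$ and $g(T)=T-\ell$. The tie $pq$ meets $du$ for every focus. The swap gives this tie in one round. The partition $(\emptyset,C)$ gives it under PC-TP and RPC-TP, and this partition is plain because $C$ has more than $n$ tokens. So all $du$ problems are safe.

**Support $\Lambda\cup\{\text{RPC-TP}^{du}\}$.** Let $K=pq\ell$ and $g(K)=pq$, and let $g(T)=T\cap p$ otherwise. The previous argument still applies to the one-round problems and to PC-TP. Under RPC-TP, the final of a plain action on a test instance contains $p$ and lacks $\ell$, so it elects $p$ alone. Thus $\text{RPC-TP}^{du}$ is exposed.

**Support $\Gamma\cup\Lambda\cup\{\text{RPC-TP}^{du}\}$.** Let $K=p\ell$ and $g(T)=T\cap p$. With focus $p$, every plain action has outcome $p$. So all $du$ problems are exposed.

**Support $\Gamma\cup\{\mathrm{UAC}^{cn},\mathrm{AC}^{cn},\text{PC-TE}^{cn},\text{PC-TP}^{cn}\}$.** The letters are $K=pq\ell$, and $M=pq$. Let $g(T)=p$ if $p\in T$, and $g(T)=T-\ell$ otherwise.

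Every plain action that does not leave out $p$ has outcome $p$. In one round, the only goals gained by a matched action are $du$ for $p$ and $cn$ for $q$. Hence the one-round problems of the stated support are exposed. The problem $\mathrm{DC}^{cn}$ is safe, because deleting only $p$ elects $q$.

If a first round is matched, the outcome is empty under TE and is $p$ under TP. If a PC final is matched, the outcome is $pq$. This last case occurs on a test instance when $C_1$ consists of the tokens outside a matching. So $\text{PC-TE}^{cn}$, $\text{PC-TP}^{cn}$, and $\text{PC-TP}^{du}$ are exposed, and the other two-round problems are safe.

**Support $\Lambda\cup\{\text{PC-TP}^{du}\}$.** The letters are $pqabc\ell$, with $K=pqa\ell$ and $M=qa$. The function $g$ ignores $\ell$, and we omit $\ell$ below. Each of the sets $qa$, $pqa$, $bc$, and $pbc$ elects all its members. The set $qab$ elects $qa$. Every other $T$ elects $T\cap p$.

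*One round.* The only goal met by $qa$ and not by $pqa$ is $dn$ for $p$. So the problems in $\Lambda$ are exposed and the other one-round problems are safe.

*Exposure of $\text{PC-TP}^{du}$.* A matched first round eliminates $p$. A plain action on a test instance has outcome $p$ unless its final has letters $pqa$ or $pbc$. Let $T$ be the letter set of its first round.

- The final $pqa$ requires that $T\supseteq bc$ and that both $b$ and $c$ lose. Then $T$ is neither $bc$ nor $pbc$, so it contains $q$ or $a$. That letter is eliminated as well, a contradiction.
- The final $pbc$ requires that $T\supseteq qa$ and that both $q$ and $a$ lose. Then $T$ is none of $qa$, $pqa$, and $qab$, so it contains $b$ or $c$. That letter is eliminated as well, a contradiction.

*Safety of $\text{RPC-TP}^{du}$.* An instance with a matched action has letter set $K\cup Z$ for some $Z\subseteq bc$. If $Z\neq bc$, the plain partition $(Z,C-Z)$ has outcome $pqa$ under both PC-TP and RPC-TP. If $Z=bc$, the plain partition $(qab,\,C-qab)$ has outcome $pqa$ under RPC-TP. A tie meets $du$ for every focus.

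*Safety of the constructive two-round problems.* If the final is matched, the swap gives $pqa$, which meets every constructive goal that $qa$ meets. If a first round is matched under TE, the swap preserves the outcome, since that round is tied either way.

Suppose a first round is matched under TP. If $Z=bc$, the final has letters $qabc$ and elects nobody. Otherwise the outcome is $qa$ or empty, and we have just seen that a plain action gives $pqa$.

### A.3 Partitioning Candidates

We construct a gadget with support $X^\pi$ for each *target* method $X$ in Table 3. The pattern $\pi$ is $\{cu\}$ or $\{cn\}$, and for the two TP targets it may also be $\{du,cn\}$.

Call an election *critical* if it has exactly $n$ tokens. Here $g$ denotes the common value of $g_<$ and $g_>$, and $M=g(K)$. The letters are $K\cup Y$. An entry $T\mapsto U$ means that $T$ elects $U$ with any number of tokens. Unspecified winner sets are empty, except that for $\pi=\{du,cn\}$ they are $T\cap p$. For that pattern, $p$ wins every election containing it.

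**Table 3.** Gadgets for partitioning candidates.

| Target | $K$ | $g(K)$ | $g_=(K)$ | $Y$ | $g(Y)$ | $g_=(Y)$ | Further entries |
|---|---|---|---|---|---|---|---|
| PC-TE | $ab\ell$ | $ab$ | $a$ | $pq$ | $O_2$ | $W$ | none |
| RPC-TE | $p\ell$ | $p$ | $\emptyset$ | $qa$ | $a$ | $q$ | $pq\mapsto W$; $pqa\ell\mapsto pq$; for $\{cu\}$ only, $pa\mapsto pa$ |
| PC-TP | $abc\ell$ | $bc$ | $\emptyset$ | $pqbc$ | $O_2$ | $W$ | $a\ell\mapsto a$; for $\{du,cn\}$ only, $qbc\mapsto q$ and $g_=(pa\ell)=pa$ |
| RPC-TP | $pab\ell$ | $pa$ | $pb$ | $qc$ | $\emptyset$ | $qc$ | $pqac\mapsto W$; $pqbc\mapsto O_2$ |

All one-round problems are safe, because the shrink or the growth has outcome $M$.

In a matched two-round action, the tokens outside the matched election all lie in one other election, its *partner*. Under RPC, the partner is the other part. Under PC, the two elections are the first round and the final, in either order.

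The partner lacks $\ell$, and $Y$ is the only set without $\ell$ on which $g$ and $g_=$ differ. So unless the partner is critical with letter set $Y$, the shrink or the growth preserves the outcome: choose one that leaves the partner noncritical.

Call the remaining matched actions *locked*. They occur only on instances with all the letters and $2n$ tokens, that is, on test instances. If $\pi$ is $\{cu\}$ or $\{cn\}$, the two-round $du$ problems are safe, since a first round containing only the focus eliminates it. It therefore suffices to verify three statements on test instances.

**(a)** Under the target method, an action whose first round is matched has outcome $W$. If $\pi=\{cu\}$, some plain action makes $p$ a winner.

**(b)** Every other locked action has the outcome of a plain action of the same method, or has an empty outcome. If $\pi=\{du,cn\}$, the latter happens only under TE.

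**(c)** Under the target method, no plain action makes $p$ the unique winner if $\pi=\{cu\}$, and none makes $p$ a winner if $\pi=\{cn\}$. If $\pi=\{du,cn\}$, every plain action has outcome $p$.

Statements (a) and (b) give safety outside $X^\pi$, and (a) and (c) give exposure of $X^\pi$. On a test instance, one part has $n$ tokens exactly when the other does.

**Target PC-TE.** (a) A matched first round is tied, so the final is critical with letters $Y$ and elects $W$. The growth gives $O_2$.

(b) A locked RPC action has final $ab\cup W$ under TP, and a final contained in $\{p\}$ under TE. These elect nobody. A locked PC action needs a first round that promotes nobody, which rules out TP. The remaining case is a first round $Y$ under TE with $W=pq$. There $O_2=\emptyset$, so the growth preserves the outcome.

(c) Success requires a critical final with letters $Y$. The first round must then be critical, have letters $T\supseteq K$, and promote exactly $T-K$. But an unmatched critical $K$ promotes $a$, and a larger $T$ promotes nobody.

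**Target RPC-TE.** (a) A matched part promotes $p$ and its partner promotes $q$, so the outcome is $W$. For $\pi=\{cu\}$, the growth has outcome $pa$.

(b) Under RPC-TP a locked action also has outcome $W$, and so does the plain partition $(C,\emptyset)$. No PC action is locked, since $K$ and $Y$ are disjoint and either first round would promote a letter.

(c) Success requires the final $pq$. The only election that $q$ wins uniquely is a critical one with letters $Y$. The other part is then a critical $K$, which promotes nobody unless it is matched.

**Target PC-TP.** (a) A matched first round promotes $bc$, so the final is critical with letters $Y$ and elects $W$. The growth gives $O_2$.

(b) Since $K\cap Y=bc$, a locked action must promote both $b$ and $c$ from one of these elections to the other. This happens only as in (a).

(c) First, no plain action has a critical final with letters $Y$. Its first round would be critical, have letters $T\supseteq a\ell$, and promote exactly $T-a\ell$. But $a\ell$ promotes $a$, an unmatched critical $K$ promotes nobody, and a critical $pa\ell$ promotes nobody or $pa$. Every other such $T$ promotes at most $p$, while $T-a\ell$ contains a letter other than $p$. This settles the patterns $\{cu\}$ and $\{cn\}$.

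For $\{du,cn\}$, candidate $p$ always reaches the final, and its only other possible tie is a critical final $pa\ell$. That final needs a critical first round $T\supseteq qbc$, without $\ell$, that promotes exactly $T-qbc$. But $qbc$ and $pqbc$ promote $q$, while $qabc$ and $pqabc$ fail to promote $a$.

**Target RPC-TP.** (a) A matched part promotes $pa$ and its partner promotes $qc$, so the outcome is $W$. The swap gives the final $pqbc$ and the outcome $O_2$.

(b) Under RPC-TE both parts of a locked action are tied, so its outcome is empty. No PC-TP action is locked, since $K$ and $Y$ are disjoint and either first round would promote letters. Under PC-TE, if the first round is $K$, the swap leaves it tied and preserves the outcome. If the first round is $Y$, it still promotes nobody after the growth, and the final still elects $M$.

(c) Among elections without tokens and without $\ell$, only $pqac$ could violate (c) as a final. Here we use that $p$ always reaches the final when $\pi=\{du,cn\}$. The letter $c$ wins only a critical election with letters $Y$. The other part is then a critical $K$, which promotes $a$ only if it is matched.

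## B Deferred Gadgets for Voter Control

The letters are $p,q,a,b$. Unspecified values of $f$ are empty.

### B.1 Adding and Deleting Voters

Here $M=W$ and $f$ is always empty, so all PV problems are safe.

**Support $\mathrm{AV}^\pi$.** Let $h(s)$ be $O_1$ for $s<n$, $O_2$ for $s=n$, and $W$ for $s>n$. For DV, the growth preserves the outcome. For AV, the shrink and the swap give $O_1$ and $O_2$. A test instance allows at most $n$ votes, so both parts of Observation 1 apply.

**Support $\mathrm{DV}^\pi$.** Let $h(s)$ be $W$ for $s<n$, $O_2$ for $s=n$, and $O_1$ for $s>n$. For AV, the shrink preserves the outcome. For DV, the growth and the swap give $O_1$ and $O_2$. At least $n$ votes remain on a test instance, so both parts of Observation 1 apply.

### B.2 Partitioning Voters

Only PV instances with $3n$ votes matter, and a matched action splits them into parts of sizes $n$ and $2n$. Since $n\geq3$, the numbers $0$, $n-1$, $n$, $n+1$, $2n-1$, $2n$, $2n+1$, and $3n$ are distinct.

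**Support $\text{PV-TP}^\pi$.** Let $M=h(n\pm1)=pqa$ and $h(2n)=pqb$, and let $h(s)=pq$ otherwise. Put

$$f(pqab)=W,\qquad f(pq)=O_1,\qquad f(pqa)=f(pqb)=O_2.$$

For AV and DV, the shrink or the growth has outcome $M$. Under PV-TE nobody is ever promoted. So these three methods are safe.

Under PV-TP, a matched action has the final $pqab$. The finals of plain actions are among $pq$, $pqa$, and $pqb$. The first two are always available, by using a part of size $0$ or $n+1$. Both parts of Observation 1 apply.

**Support $\text{PV-TE}^\pi$, for $\pi\neq\{du,cn\}$.** Let $M=h(n\pm1)=a$, $h(2n)=b$, and $h(0)=ab$, and let $h(s)=p$ otherwise. Table 4 gives $f$.

**Table 4.** Finals for the PV-TE gadgets.

| $\pi$ | $f(ab)=f(pab)$ | $f(pa)$ | $f(p)=f(pb)$ |
|---|---|---|---|
| $\{cu\}$ | $a$ | $pa$ | $\emptyset$ |
| $\{cn\}$ | $ab$ | $\emptyset$ | $\emptyset$ |
| $\{dn\}$ | $\emptyset$ | $pa$ | $p$ |
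| $\{du,dn\}$ | $\emptyset$ | $p$ | $p$ |

AV and DV are safe as before. A matched partition has the final $ab$ under both tie rules. Under TP, the plain partition with an empty part has the final $pab$, which gives the same outcome. So PV-TP is safe.

Under TE, the finals of plain actions are among $p$, $pa$, and $pb$. The first two are always available, by using a part of size $0$ or $n+1$. In each row of Table 4, the goals in $\pi$ are exactly those that, for some focus, are met by $f(ab)$ and by neither $f(pa)$ nor $f(p)$. These goals are exposed and the others are safe.

**Support $\{\text{PV-TE}^{du},\text{PV-TE}^{cn},\mathrm{AV}^{cu},\mathrm{DV}^{cu}\}$.** Let $M=q$ and $h(n\pm1)=qa$, and let $h(s)=p$ otherwise. Put $f(p)=p$ and $f(pq)=f(pqa)=pq$.

Candidate $q$ is a unique winner only in a matched election, so $\mathrm{AV}^{cu}$ and $\mathrm{DV}^{cu}$ are exposed. The swap gives $p$, and the shrink or the growth gives $qa$. Between them, these two outcomes meet every other goal that the outcome $q$ meets. So the other AV and DV problems are safe.

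A matched partition has outcome $pq$ under both tie rules. Under TP, so does a plain partition with a part of size $n+1$. Thus PV-TP is safe.

Under TE, every plain partition has the final $p$ and the outcome $p$. The only goals met by $pq$ and not by $p$ are $du$ for $p$ and $cn$ for $q$. These two are exposed and the others are safe.

This accounts for all 49 supports in Table 1 and proves Lemma 3. ∎
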